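# A conservation law and lower bounds for the scaled three-term conjugate gradient method

Claude

*Autonomous unpublished manuscript*

## Abstract

The scaled three-term conjugate gradient method STCG of Arzuka, Abu Bakar and Leong takes its direction from a memoryless DFP update. We show that on a strictly convex quadratic with three distinct eigenvalues $\lambda_1<\lambda_2<\lambda_3$ the method has an exact conserved quantity, and that its angles obey a Somos-6 recurrence. Hence, from every starting gradient with nonzero components in the three eigenspaces, no step removes more than a fraction $O(\lambda_1/\lambda_2)$ of the remaining error. The constant is explicit and depends on those components and on the relative eigenvalue gaps. In any dimension, for quadratics with two distinct stiff eigenvalues and a fixed nondegenerate starting gradient, the number of iterations per digit is proportional to the stiffness. As the stiffness tends to infinity, we determine the leading term of the long-run rate in terms of complete elliptic integrals. The three-eigenvalue bound also persists near the minimizer of a smooth uniformly convex function of three variables.

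**Keywords:** unconstrained optimization; three-term conjugate gradient method; memoryless DFP update; lower bound; Somos-6 recurrence

## 1 Introduction

We consider the problem

$$\min f(x),\qquad x\in\mathbb R^n,$$

where $f$ is twice continuously differentiable and uniformly convex, with minimizer $x^*$ and minimum $f^*$. For iterates $x_k$ we write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The progress of one step is measured by

$$\delta_k=\frac{f_k-f_{k+1}}{f_k-f^*}.$$

Arzuka, Abu Bakar and Leong [1] introduced the method STCG, with search direction

$$d_{k+1}=-\mu_kg_{k+1}-\frac{s_k^Tg_{k+1}}{s_k^Ty_k}s_k+\mu_k\frac{y_k^Tg_{k+1}}{y_k^Ty_k}y_k,\qquad \mu_k>0. \tag{1}$$

Their convergence theorem asserts that $\|g_k\|\to0$, without stating a rate. Most of their experiments favour STCG. On the quadratic DQDRTIC, however, three competing methods need five iterations, while STCG is reported to fail within 2,000. This suggests asking how fast the method can be on a given quadratic from a given start.

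Kolda, O'Leary and Nazareth [2] showed that BFGS is the only member of the Broyden family that keeps quadratic termination under limited memory. That result does not say how slow the other members are. Lower bounds along individual trajectories are classical for other methods. Akaike [3] and Forsythe [4] obtained them for steepest descent and restarted conjugate gradients by means of monotone quantities; see [5] for recent work on the limiting directions. Crowder and Wolfe [6] and Powell [7] obtained them for conjugate gradients with a nonstandard first direction. More recently, Das Gupta et al. [8] constructed worst-case examples for the PRP and FR methods, and Liu et al. [9] constructed a uniformly convex function on which full-memory DFP fails with Wolfe steps. We know of no published lower bound on the rate of (1) from a prescribed start.

Our approach rests on a quantity that the iteration conserves exactly. It leads to three results.

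- Suppose that $f$ is quadratic and that $\|g_0\|^2$ is divided among three eigenvalues $\lambda_1<\lambda_2<\lambda_3$ in positive fractions $w_1,w_2,w_3$. Then every step satisfies
$$\delta_k\le\frac{\lambda_1}{\lambda_2}\cdot\frac{(1+\lambda_1/\lambda_2)^2}{4w_1^2w_2w_3\,(1-\lambda_1/\lambda_2)^4(1-\lambda_2/\lambda_3)^2}. \tag{2}$$
The bound is informative when its right side is below one, and the order $\lambda_1/\lambda_2$ is exact (Theorem 3.7). The classical conjugate gradient method solves these problems in three steps.
- Suppose that $f$ is quadratic with Hessian $\operatorname{diag}(\varepsilon A_0,B)$, where $A_0$ has any order and $B$ has order two and distinct eigenvalues. For every fixed nondegenerate $g_0$ and small $\varepsilon$, all $\delta_k$ are of order $\varepsilon$. We find the leading term of their long-run mean as $\varepsilon\to0$ (Theorem 3.11).
- The first bound holds, with an arbitrarily small loss, near the minimizer of a function of three variables whose Hessian is Lipschitz and has distinct eigenvalues there (Theorem 3.12).

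The results for quadratics hold for every choice of positive $\mu_k$, so a different scaling cannot remove the obstruction.

Section 2 recalls the method. Section 3 contains the conservation law and the three theorems. Section 4 evaluates two examples, and Section 5 concludes.

## 2 Three-term method from the memoryless DFP update

One DFP update of $\mu_kI$ gives

$$Q_{k+1}=\mu_k\Big(I-\frac{y_ky_k^T}{y_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k},$$

and (1) is $d_{k+1}=-Q_{k+1}g_{k+1}$. Since $s_k^Ty_k>0$, this matrix is positive definite. The scaling used in [1] is due to Wolkowicz [10]:

$$\mu_k=\frac{s_k^Ts_k}{s_k^Ty_k}-\sqrt{\Big(\frac{s_k^Ts_k}{s_k^Ty_k}\Big)^2-\frac{s_k^Ts_k}{y_k^Ty_k}}\ \in\ \Big[\frac{s_k^Ty_k}{2y_k^Ty_k},\ \frac{s_k^Ts_k}{s_k^Ty_k}\Big]. \tag{3}$$

### 2.1 Algorithm (STCG)

The steplength combines Armijo backtracking with the acceleration of Andrei [11].

**Algorithm 1**

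Step 1. Choose $x_0$, and put $d_0=-g_0$ and $k=0$.

Step 2. Stop if $g_k=0$.

Step 3. Find $\alpha_k>0$ by Armijo backtracking, and put $z=x_k+\alpha_kd_k$.

Step 4. Put $\vartheta_k=-g_k^Td_k/\big((\nabla f(z)-g_k)^Td_k\big)$ and $x_{k+1}=x_k+\vartheta_k\alpha_kd_k$.

Step 5. Compute $d_{k+1}$ from (1) and (3), increase $k$ by one, and return to Step 2.

The sign of $\vartheta_k$ is that of formula (15) in [1]. The opposite sign printed in Step 6 there would give an ascent step. The vectors $s_k,y_k$ in (1) are differences between accepted iterates, and arithmetic is exact throughout.

## 3 Convergence analysis

Except in Theorem 3.12, we take $f(x)=f^*+\frac12(x-x^*)^TA(x-x^*)$ with $A$ symmetric positive definite. Step 4 is then an exact line search, whatever $\alpha_k$ is. Put $p_0=g_0$ and $p_{k+1}=-d_{k+1}/\mu_k$, so that

$$\delta_k=\frac{(g_k^Tp_k)^2}{(p_k^TAp_k)(g_k^TA^{-1}g_k)}. \tag{4}$$

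We start with relations that hold in every dimension.

**Lemma 3.1** *As long as $g_k\ne0$, we have $g_k^Tp_k=\|p_k\|^2$ and*

$$g_{k+1}=g_k-\xi_kAp_k,\quad p_{k+1}=g_k-\beta_kAp_k,\quad \xi_k=\frac{\|p_k\|^2}{p_k^TAp_k},\quad \beta_k=\frac{g_k^TAp_k}{\|Ap_k\|^2}. \tag{5}$$

*Moreover,*

$$g_{k+1}^Tp_k=p_{k+1}^TAp_k=0,\qquad g_{k+1}^Tp_{k-1}=p_{k+1}^Tp_{k-1}=0\quad(\text{the latter for }k\ge1), \tag{6}$$

*and $\|g_{k+1}\|\cos\angle(p_k,Ap_k)\le\|p_{k+1}\|\le\|g_k\|$.*

*Proof* Exact line search gives $s_k^Tg_{k+1}=0$. By (1), $p_{k+1}$ is therefore the orthogonal projection of $g_{k+1}$, and equally of $g_k$, onto $(Ap_k)^\perp$. This proves $g_k^Tp_k=\|p_k\|^2$, formula (5), the first half of (6), and $\|p_{k+1}\|\le\|g_k\|$.

Both $g_k$ and $Ap_k$ are orthogonal to $p_{k-1}$, so (5) gives the second half of (6). Finally, $g_{k+1}\perp p_k$ implies $|g_{k+1}^TAp_k|\le\|g_{k+1}\|\|Ap_k\|\sin\angle(p_k,Ap_k)$, which gives the remaining inequality. □

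**Assumption 1** The vector $g_0$ has nonzero components in exactly three eigenspaces of $A$, with eigenvalues $\lambda_1<\lambda_2<\lambda_3$. The squared norms of these components are $w_i\|g_0\|^2$.

By (5), the iteration stays in the span of these components. We may thus take $n=3$ and $A=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$. Write $\Delta=\det A$, and let $A^\#=\Delta A^{-1}$ be the adjugate.

Call a sequence of unit vectors $(u_k)_{k\in\mathbb Z}$ in $\mathbb R^3$ a *chain* if

$$u_{k+1}^TAu_k=0,\qquad u_{k+1}^Tu_{k-1}=0\qquad\text{for all }k. \tag{7}$$

For a chain, put

$$\rho_k=u_k^TAu_k,\qquad \sigma_k=\|Au_k\|^2,\qquad \tau_k=u_k^TA^{-1}u_k,\qquad \hat y_k=Au_k/\sqrt{\sigma_k}.$$

Then $(u_{k-1},\hat y_k,u_{k+1})$ is an orthonormal basis, and $\hat y_k^TA^{-1}\hat y_k=\rho_k/\sigma_k$. Every $A$-conjugate pair of unit vectors extends to a chain, uniquely up to signs. We may choose the signs so that

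$$u_{k+1}=u_{k-1}\times\hat y_k,\qquad u_{k-1}=\hat y_k\times u_{k+1}. \tag{8}$$

The *chain of the run* is the one with $u_0\parallel p_0$ and $u_1\parallel p_1$. By (6), it has $u_k\parallel p_k$ at every iteration performed.

**Lemma 3.2** *For any chain and any $g\neq0$ orthogonal to $u_{k-1}$ and $u_k$,*

$$\frac{(g^Tu_{k+1})^2}{\rho_{k+1}\,g^TA^{-1}g}=D_{k+1},\qquad\text{where}\quad D_{k+1}=\frac{\Delta\,\rho_k}{\sigma_k\rho_{k-1}\rho_{k+1}}. \tag{9}$$

*Under Assumption 1, the chain of the run satisfies $\delta_k=D_k$ at every iteration performed.*

*Proof* The vector $A^{-1}g$ lies in the plane $\hat y_k^\perp=\operatorname{span}(u_{k-1},u_{k+1})$ and is $A$-orthogonal to $u_{k-1}$. The left side of (9) is the squared cosine of the $A$-angle between $A^{-1}g$ and $u_{k+1}$. It therefore equals the squared sine of the $A$-angle between $u_{k-1}$ and $u_{k+1}$, which is

$$\frac{\rho_{k-1}\rho_{k+1}-(u_{k-1}^TAu_{k+1})^2}{\rho_{k-1}\rho_{k+1}}.$$

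The numerator is a principal minor of $A$ in the basis $(u_{k-1},\hat y_k,u_{k+1})$, so it equals $\Delta\,\hat y_k^TA^{-1}\hat y_k$. This proves (9).

By (4), it remains to check that $g_k\perp u_{k-2},u_{k-1}$. For $k\ge2$ this is (6). The vector $u_{-1}$ is orthogonal to $\operatorname{span}(Ap_0,p_1)$, which contains $g_0$ and $g_1$. Finally, $g_1\perp u_0$ by (6), and $g_0\perp u_{-2}$ by (7). □

The conserved quantity is the following function of three consecutive directions:

$$\mathcal I(u_-,u,u_+)=-\|Au\|^2\,(u_-^TA^2u_+)\,(u_-^TA^\#u)\,(u^TA^\#u_+). \tag{10}$$

It is even in each vector, and polynomial in the vectors and in the entries of $A$.

**Lemma 3.3** *Along any chain, $\mathcal I=\mathcal I(u_{k-1},u_k,u_{k+1})$ does not depend on $k$.*

*Proof* Choose the signs as in (8), and put $\omega_k=-\sqrt{\sigma_k}\,u_{k-1}^TA^2u_{k+1}/\Delta$. Multiplying each column of a determinant by $A$ multiplies it by $\Delta$. Hence

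$$
\begin{aligned}
\sqrt{\sigma_k}\,u_k^TA^{-1}u_{k-1}&=\det(A^{-1}u_k,Au_k,u_{k+1})=\frac{\sqrt{\sigma_{k+1}}}{\Delta}\det(u_k,A^2u_k,\hat y_{k+1})=\omega_{k+1},\\
\sqrt{\sigma_k}\,u_k^TA^{-1}u_{k+1}&=\det(A^{-1}u_k,u_{k-1},Au_k)=\frac{\sqrt{\sigma_{k-1}}}{\Delta}\det(u_k,\hat y_{k-1},A^2u_k)=\omega_{k-1}.
\end{aligned}
$$

The last equalities use $\hat y_{k+1}\times u_k=-u_{k+2}$ and $u_k\times\hat y_{k-1}=-u_{k-2}$. It follows that

$$\mathcal I(u_{k-1},u_k,u_{k+1})=\Delta^3\,\frac{\omega_{k-1}\omega_k\omega_{k+1}}{\sqrt{\sigma_k}}. \tag{11}$$

The second identity at index $k$ and the first at index $k+1$ give

$$\frac{\omega_{k-1}}{\sqrt{\sigma_k}}=u_k^TA^{-1}u_{k+1}=\frac{\omega_{k+2}}{\sqrt{\sigma_{k+1}}}.$$

Thus (11) is unchanged when $k$ is replaced by $k+1$. □

Next we show that the start $d_0=-g_0$ always gives a positive value.

**Lemma 3.4** *Under Assumption 1, the chain of the run satisfies*

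$$\mathcal I\ge w_1^2w_2w_3\,\lambda_3^2(\lambda_2-\lambda_1)^4(\lambda_3-\lambda_2)^2>0. \tag{12}$$

*Proof* In the orthonormal Lanczos basis generated by $u_0$,

$$A=\begin{pmatrix}\nu_1&\gamma_1&0\\ \gamma_1&\nu_2&\gamma_2\\0&\gamma_2&\nu_3\end{pmatrix}.$$

Up to signs, $u_{-1}=(0,0,1)^T$, $u_0=(1,0,0)^T$ and $u_1=(\gamma_1,-\nu_1,0)^T/\sqrt{\sigma_0}$. Substitution in (10) gives

$$
\begin{aligned}
\mathcal I&=\gamma_1^2\gamma_2^2(\nu_1\nu_2+\nu_1\nu_3-\gamma_1^2)(\nu_1\nu_3+\nu_2\nu_3-\gamma_2^2)\\
&=\gamma_1^2\gamma_2^2\big[(\nu_1^2+\gamma_1^2)(\nu_3^2+\gamma_2^2)+\Delta\operatorname{tr}A\big]\ \ge\ \gamma_1^4\gamma_2^2\,\sigma_{-1}.
\end{aligned} \tag{13}
$$

By Vandermonde's formula,

$$\gamma_1^4\gamma_2^2=\det(u_0,Au_0,A^2u_0)^2=w_1w_2w_3\prod_{i<j}(\lambda_j-\lambda_i)^2.$$

Also $\sigma_{-1}=\|A(u_0\times Au_0)\|^2/\|u_0\times Au_0\|^2$. Computed in the eigenbasis, the numerator is at least

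$$w_1w_3\lambda_2^2(\lambda_3-\lambda_1)^2+w_1w_2\lambda_3^2(\lambda_2-\lambda_1)^2\ge w_1(1-w_1)\lambda_3^2(\lambda_2-\lambda_1)^2.$$

The denominator is at most $\|(A-\lambda_1I)u_0\|^2\le(1-w_1)(\lambda_3-\lambda_1)^2$. These estimates give (12). □

The conservation law reduces the angles of the iteration to a known recurrence.

**Corollary 3.5** *Under Assumption 1, there are positive numbers $T_k$ such that the chain of the run satisfies $\cot^2\angle(\hat y_{k-1},\hat y_{k+1})=T_{k-1}T_{k+1}/T_k^2$ and*

$$T_{k+3}T_{k-3}=\frac{\mathcal I^6}{\Delta^{16}}\,\big(T_{k+1}T_{k-1}+T_k^2\big). \tag{14}$$

*Proof* The minor formula for $A^2$ gives $\sigma_{k-1}\sigma_{k+1}-(u_{k-1}^TA^2u_{k+1})^2=\Delta^2/\sigma_k$. So the squared cotangent is $\omega_k^2$, and $1+\omega_k^2=\sigma_{k-1}\sigma_k\sigma_{k+1}/\Delta^2$. By (11) and (12), no $\omega_k$ vanishes. Eliminating the $\sigma$'s by (11) yields

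$$\omega_{k-2}^2\,\omega_{k-1}^4\,\omega_k^6\,\omega_{k+1}^4\,\omega_{k+2}^2=\mathcal I^6\Delta^{-16}(1+\omega_k^2).$$

Define $T_k$ by $T_0=T_1=1$ and $\omega_k^2=T_{k-1}T_{k+1}/T_k^2$. The left side then becomes $T_{k-3}T_{k+3}/T_k^2$. □

Equation (14) is a three-term case of the Somos-6 recurrence [12], which is studied as a discrete integrable system in [13, 14]. The substitution used in the proof is standard there. The lower bounds below do not need that theory, because the invariant controls each step directly.

**Lemma 3.6** *Every chain satisfies*

$$\mathcal I\,D_k\le\tfrac14\lambda_1\lambda_2(\lambda_1+\lambda_2)^2\lambda_3^4,\qquad D_k\ge\frac{\lambda_1}{\lambda_3},\qquad D_k+D_{k+1}\ge\frac{\lambda_1}{\lambda_2}.$$

*Proof* In the basis $(u_{k-1},\hat y_k,u_{k+1})$, a diagonal entry of $A$ is $\Delta$ times the complementary principal minor of $A^{-1}$. That minor is at most the product of its diagonal entries, so

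$$\rho_{k\pm1}\le\Delta\,\frac{\rho_k}{\sigma_k}\,\tau_{k\mp1}. \tag{15}$$

Since $u_k\perp u_{k\pm2}$, we have $\tau_k+\tau_{k\pm2}\le\lambda_1^{-1}+\lambda_2^{-1}$. Hence $\tau_k\tau_{k\pm2}\le S$, where $S=\frac14(\lambda_1^{-1}+\lambda_2^{-1})^2$. Applying (15) at the indices $k\pm1$ now gives

$$\rho_k\tau_k\sigma_{k\pm1}\le\Delta S\rho_{k\pm1}. \tag{16}$$

Let $e$ be a unit eigenvector for $\lambda_1$. Then

$$A\succeq\lambda_2I-(\lambda_2-\lambda_1)ee^T,\qquad \lambda_1\lambda_2A^{-1}\preceq\lambda_1I+(\lambda_2-\lambda_1)ee^T.$$

Since $(e^Tu_{k-1})^2+(e^Tu_{k+1})^2\le1$, these imply

$$\lambda_1\lambda_2\tau_{k\mp1}\le\rho_{k\pm1}. \tag{17}$$

The Cauchy–Schwarz inequality applied to (10) gives $\mathcal I\le\Delta^2\sigma_k\tau_k(\sigma_{k-1}\sigma_{k+1}\tau_{k-1}\tau_{k+1})^{1/2}$. Using (9), (16) and (17) in turn, we get

$$\mathcal I D_{k+1}\le\frac{\Delta^3\rho_k\tau_k(\sigma_{k-1}\sigma_{k+1}\tau_{k-1}\tau_{k+1})^{1/2}}{\rho_{k-1}\rho_{k+1}}\le\Delta^4S\Big(\frac{\tau_{k-1}\tau_{k+1}}{\rho_{k-1}\rho_{k+1}}\Big)^{1/2}\le\frac{\Delta^4S}{\lambda_1\lambda_2}.$$

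This is the first claim.

From (9) and (15), $D_k\ge1/(\rho_k\tau_k)\ge\lambda_1/\rho_k$, which gives the second. The vectors $A^{1/2}u_j/\sqrt{\rho_j}$ for $j=k,k+1$ are orthonormal, and their Rayleigh quotients for $A^{-1}$ are $1/\rho_j$. Thus $1/\rho_k+1/\rho_{k+1}\ge1/\lambda_2+1/\lambda_3$, which gives the third. □

**Theorem 3.7** *Suppose that Assumption 1 holds. With $\mathcal I$ given by (13), put*

$$\bar\delta=\frac{\lambda_1\lambda_2(\lambda_1+\lambda_2)^2\lambda_3^4}{4\,\mathcal I}. \tag{18}$$

*Then $\delta_k\le\bar\delta$ at every iteration performed, and $\bar\delta$ is at most the right side of (2). If $\bar\delta<1$, Algorithm 1 never terminates, and for all $k\ge0$,*

$$(1-\bar\delta)^k\le\frac{f_k-f^*}{f_0-f^*}\le\exp\Big(-\Big\lfloor\frac k2\Big\rfloor\frac{\lambda_1}{\lambda_2}\Big).$$

*Proof* Combine Lemmas 3.2, 3.3, 3.4 and 3.6 with $f_{k+1}-f^*=(1-\delta_k)(f_k-f^*)$. □

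To go beyond three eigenvalues, we need the conservation law in a form that tolerates errors.

**Lemma 3.8** *Let three or four consecutive unit vectors $u_j\in\mathbb R^3$ satisfy the relations (7) among them with errors at most $\eta$. Then they are within $O(\eta)$ of consecutive members of a chain. In particular, for four such vectors, $\mathcal I(u_1,u_2,u_3)-\mathcal I(u_0,u_1,u_2)=O(\eta)$. The constants depend only on an upper bound for $\|A\|$ and a positive lower bound for the $\|Au_j\|$.*

*Proof* We may assume that $\eta$ is small. Projecting $u_1$ onto $(Au_0)^\perp$ and normalizing moves it by $O(\eta)$ and produces a conjugate pair. A unit vector whose components along two orthonormal vectors are $O(\eta)$ lies within $O(\eta)$ of their cross product, up to sign. Apply this first to $u_2$ and then to $u_3$. The claim about $\mathcal I$ follows from Lemma 3.3, since (10) is a polynomial. □

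**Assumption 2** We have $n\ge3$ and $A=\operatorname{diag}(\varepsilon A_0,B)$, where $A_0$ is positive definite of order $n-2$ and $B=\operatorname{diag}(b_1,b_2)$ with $0<b_1<b_2$. The starting gradient is $g_0=(v_0,q_0)$, where $v_0\neq0$ and both entries of $q_0\in\mathbb R^2$ are nonzero. The data $A_0,B,g_0$ do not depend on $\varepsilon$.

Let $a$ be the least eigenvalue of $A_0$ in whose eigenspace $v_0$ has a nonzero component. Put

$$t=\frac{\|q_0\|}{\|v_0\|},\qquad t'=t\sin\angle(q_0,Bq_0),\qquad C=\frac14\Big(t+\frac1t\Big)\Big(t'+\frac1{t'}\Big). \tag{19}$$

Since $0<t'<t$, we have $C>1$. By restricting to the span of the eigenspace components of $g_0$, we may assume that $A_0$ is diagonal with entries $a=a_1<a_2<\cdots$, and that no entry of $v_0$ vanishes.

Write $p_k=(v_k,q_k)$ and $\ell_k=\log(\|q_k\|/\|v_k\|)$. Let $\phi_k$ be the polar angle of $B^{1/2}q_k$, and put

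$$h(\phi)=\frac{\cos^2\phi}{b_1}+\frac{\sin^2\phi}{b_2},\qquad h_k=h(\phi_k)=\frac{\|q_k\|^2}{q_k^TBq_k}.$$

In the next lemma and in Theorem 3.11, all constants depend only on $A_0,B,g_0$. In particular, they do not depend on $k$.

**Lemma 3.9** *Suppose that Assumption 2 holds and that $\varepsilon$ is small. Then Algorithm 1 never terminates, and for all $k\ge0$,*

$$\cosh\ell_k\cosh\ell_{k+1}=C+O(\varepsilon^{1/2}). \tag{20}$$

*Further, there is $c>0$ such that, with $\eta_k=e^{-c\varepsilon k}$ and after a possible reflection of one coordinate,*

$$v_{k+1,i}=(1+O(\varepsilon))v_{k,i},\qquad v_{k,i}/v_{k,1}=O(\eta_k)\quad(\text{the latter for }i\ge2), \tag{21}$$

$$\phi_{k+1}=\phi_k+\frac\pi2+\varepsilon a\sqrt{h_kh_{k+1}}\,e^{-\ell_k-\ell_{k+1}}+O(\varepsilon^2+\varepsilon\eta_k), \tag{22}$$

$$\ell_{k+2}=-\ell_k+\frac{2\varepsilon^2a^2}{\det B}\,\frac{h_{k+1}}{h_k}\,e^{-2\ell_{k+1}}\cosh^2\ell_k+O(\varepsilon^3+\varepsilon^2\eta_k), \tag{23}$$

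$$\delta_k=4\varepsilon h_k\cosh^2\ell_k\ \frac{\|v_k\|^2}{v_k^TA_0^{-1}v_k}\,(1+O(\varepsilon)). \tag{24}$$

*Proof* Call $N$ *regular* if $v_k\ne0$, $q_k\neq0$ and $\cosh\ell_k\le C+1$ for all $k\le N$. We have $\ell_0=\log t$, and (5) gives $\ell_1=\log t'+O(\varepsilon)$. So $N=1$ is regular. Assuming that $N\ge1$ is regular, we prove (20)–(23) for vectors with indices up to $N+1$, with constants independent of $N$.

*The soft block.* For $k\le N$, the quotient $p_k^TAp_k/\|p_k\|^2$ lies between positive constants, and hence so does $\xi_k$. Lemma 3.1 gives $\|g_k\|=O(\|p_k\|)$, and therefore $\beta_k=O(1)$. By (5), the ratios $\chi_{k,i}=v_{k,i}/g_{k,i}$ satisfy

$$\chi_{0,i}=1,\qquad \chi_{k+1,i}=\frac{1-\varepsilon\beta_ka_i\chi_{k,i}}{1-\varepsilon\xi_ka_i\chi_{k,i}}.$$

The bound $|\chi_{k,i}|\le2$ implies $\chi_{k+1,i}=1+O(\varepsilon)$, so the latter holds throughout. Consequently,

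$$g_{k+1,i}/g_{k,i}=1-\varepsilon\xi_ka_i+O(\varepsilon^2).$$

Since $a_i>a_1$ for $i\ge2$, this proves (21).

We also have $\|q_{N+1}\|\le\|g_N\|=O(\|v_{N+1}\|)$. The relation $q_{N+1}^Tq_{N-1}=-v_{N+1}^Tv_{N-1}$ from (6) bounds $\|q_{N+1}\|/\|v_{N+1}\|$ from below. Thus $\ell_{N+1}=O(1)$.

*The stiff block.* Conjugacy reads $q_{k+1}^TBq_k=-\varepsilon v_{k+1}^TA_0v_k$. By (21), this means

$$\cos(\phi_{k+1}-\phi_k)=-\varepsilon a\sqrt{h_kh_{k+1}}\,e^{-\ell_k-\ell_{k+1}}(1+O(\eta_k)).$$

Each increment of $\phi_k$ is thus $\pm\pi/2+O(\varepsilon)$. Consecutive signs agree, because $q_{k+2}^Tq_k=-v_{k+2}^Tv_k<0$. After a reflection all signs are positive, and (22) follows.

The polar angle of $B^{-1/2}(\cos\phi,\sin\phi)^T$ has derivative $1/(h(\phi)\sqrt{\det B})$ with respect to $\phi$. So the angle from $-q_k$ to $q_{k+2}$ is

$$\theta_k=\frac{\phi_{k+2}-\phi_k-\pi}{h_k\sqrt{\det B}}+O(\varepsilon^2)=O(\varepsilon).$$

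By (21), the angle between $v_k$ and $v_{k+2}$ is $O(\varepsilon\eta_k)$. The relation $p_{k+2}^Tp_k=0$ therefore becomes $e^{\ell_k+\ell_{k+2}}\cos\theta_k=1+O(\varepsilon^2\eta_k)$. Hence

$$\ell_k+\ell_{k+2}=\tfrac12\theta_k^2+O(\varepsilon^4+\varepsilon^2\eta_k)=O(\varepsilon^2).$$

Using this and $h_{k+2}=h_k+O(\varepsilon)$ in (22), we obtain

$$\phi_{k+2}-\phi_k-\pi=2\varepsilon a\sqrt{h_kh_{k+1}}\,e^{-\ell_{k+1}}\cosh\ell_k+O(\varepsilon^2+\varepsilon\eta_k).$$

The last three displays give (23).

*Absence of drift.* Put $C_k=\cosh\ell_{k-1}\cosh\ell_k$ and $k_1=\lceil\varepsilon^{-3/2}\rceil$. We have $C_1=C+O(\varepsilon)$, and $C_{k+1}-C_k=O(\varepsilon^2)$ by (23). Hence $C_k=C+O(\varepsilon^{1/2})$ for $k\le\min(k_1,N+1)$.

For $k_1\le k\le N$ we use the invariant. Let $\bar u_k\in\mathbb R^3$ be the unit vector along $(v_{k,1},q_k)$. Let $\mathcal I_k$ be (10) evaluated at $(\bar u_{k-1},\bar u_k,\bar u_{k+1})$ for the matrix $\bar A=\operatorname{diag}(\varepsilon a,b_1,b_2)$. By (6) and (21), the $\bar u_k$ satisfy (7) with errors $O(\eta_k)$. Also $\|\bar A\bar u_k\|$ is bounded below. Lemma 3.8 gives

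$$|\mathcal I_k-\mathcal I_{k_1}|=O\Big(\sum_{j\ge k_1}\eta_j\Big)=O(\varepsilon). \tag{25}$$

To evaluate $\mathcal I_k$, write $\hat q_k=q_k/\|q_k\|$. We have $\bar A^\#=\operatorname{diag}(\det B,0,0)+O(\varepsilon)$ and $\hat q_{k+1}=-\hat q_{k-1}+O(\varepsilon)$. Up to errors $O(\varepsilon)$, it follows that

$$\|\bar A\bar u_k\|^2=\frac{e^{2\ell_k}\|B\hat q_k\|^2}{1+e^{2\ell_k}},\qquad \bar u_{k-1}^T\bar A^2\bar u_{k+1}=-\frac{\|B\hat q_{k-1}\|^2}{2\cosh\ell_{k-1}},$$

$$(\bar u_{k-1}^T\bar A^\#\bar u_k)(\bar u_k^T\bar A^\#\bar u_{k+1})=\frac{(\det B)^2}{2(1+e^{2\ell_k})\cosh\ell_{k-1}}.$$

Since $\|B\hat q_k\|^2=\det B\cdot h(\phi_k+\pi/2)/h(\phi_k)$, we have $\|B\hat q_{k-1}\|^2\|B\hat q_k\|^2=(\det B)^2+O(\varepsilon)$. Therefore

$$\mathcal I_k=\frac{(\det B)^4}{16C_k^2}+O(\varepsilon). \tag{26}$$

By (25) and (26), $C_k=C+O(\varepsilon^{1/2})$ for all $k\le N$. One more use of (23) extends this to $k=N+1$. Since $\cosh\ell_{N+1}\le C_{N+1}$, the index $N+1$ is regular for all $\varepsilon$ below a threshold independent of $N$. This completes the induction.

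Finally, (24) follows from (4), because $g_k^Tp_k=\|v_k\|^2(1+e^{2\ell_k})$ and

$$p_k^TAp_k=\frac{\|q_k\|^2}{h_k}(1+O(\varepsilon)),\qquad g_k^TA^{-1}g_k=\frac{v_k^TA_0^{-1}v_k}{\varepsilon}(1+O(\varepsilon)).\qquad\square$$

We also need an elementary form of the classical averaging principle; see [15] for the general theory.

**Lemma 3.10** *Let $\Gamma$ be a periodic orbit of a smooth vector field $F$ on the circle or the plane, and let $G$ be continuous. As $\zeta\to0^+$, let sequences $z_j$ satisfy $\operatorname{dist}(z_j,\Gamma)=o(1)$ and $z_{j+1}-z_j=\zeta(F(z_j)+o(1))$, uniformly in $j$. If $J\zeta\to\infty$, then the mean of $G(z_j)$ over any $J$ consecutive indices tends uniformly to the time average of $G$ on $\Gamma$. These $z_j$ also pass within $o(1)$ of every point of $\Gamma$.*

*Proof* Let $P$ be the period. By the discrete Gronwall inequality, any $\lfloor P/\zeta\rfloor$ consecutive terms stay within $o(1)$ of a solution on $\Gamma$ sampled with step $\zeta$. The mean over these terms is a Riemann sum for the time average, up to $o(1)$. Divide the $J$ indices into such runs. The remainder is a vanishing fraction of the total. □

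Let $K(m)=\int_0^{\pi/2}(1-m\sin^2\theta)^{-1/2}d\theta$ and $E(m)=\int_0^{\pi/2}(1-m\sin^2\theta)^{1/2}d\theta$ be the complete elliptic integrals.

**Theorem 3.11** *Suppose that Assumption 2 holds. There are $c_1,c_2>0$ such that $c_1\varepsilon\le\delta_k\le c_2\varepsilon$ for all small $\varepsilon$ and all $k\ge0$. Moreover,*

$$\lim_{\varepsilon\to0}\ \sup_{k\ge\varepsilon^{-3}}\Big|\frac1{\varepsilon k}\log\frac{f_0-f^*}{f_k-f^*}-R\Big|=0,$$

*where, with $C$ given by (19),*

$$R=2a\Big(\frac1{b_1}+\frac1{b_2}\Big)\,C^2\,\frac{E(1-C^{-2})}{K(1-C^{-2})}. \tag{27}$$

*If $n=3$, then also $\sup_k\delta_k/\bar\delta\to1$ as $\varepsilon\to0$. Thus the constant in (18) is asymptotically attained from every such start.*

*Proof* The first claim follows from (20) and (24). Since $-\log(1-\delta_k)=\delta_k+O(\varepsilon^2)$, the second claim concerns the mean of $\delta_k/\varepsilon$. The first $k_1=\lceil\varepsilon^{-3/2}\rceil$ steps contribute $o(1)$ to this mean. After them, $\eta_k=O(\varepsilon)$.

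Group the later steps in fours. For $k=k_1+4j$, put $(X_j,Y_j,\Phi_j)=(\ell_k,\ell_{k+1},\phi_k-2\pi j)$. Abbreviate $h=h(\Phi_j)$ and $h^*=h(\Phi_j+\pi/2)$. From (22) and (23),

$$
\begin{aligned}
\Phi_{j+1}-\Phi_j&=4\varepsilon a\sqrt{hh^*}\cosh X_j\cosh Y_j+O(\varepsilon^2),\\
X_{j+1}-X_j&=\frac{4\varepsilon^2a^2}{\det B}\,\frac{h^*}{h}\cosh^2X_j\sinh2Y_j+O(\varepsilon^3),\\
Y_{j+1}-Y_j&=-\frac{4\varepsilon^2a^2}{\det B}\,\frac{h}{h^*}\cosh^2Y_j\sinh2X_j+O(\varepsilon^3).
\end{aligned}
$$

By (21) and (24), the mean of $\delta_k/\varepsilon$ over the group is $2a(h\cosh^2X_j+h^*\cosh^2Y_j)+O(\varepsilon)$.

We first average over $\Phi$. Form blocks of $J=\lceil\varepsilon^{-3/2}\rceil$ groups. By (20), Lemma 3.10 applies on the circle with $F=\sqrt{hh^*}$ and $\zeta=4\varepsilon aC$. A shift by $\pi/2$ preserves this field and exchanges $h$ with $h^*$. Also $h+h^*=\operatorname{tr}B^{-1}$. Hence the block means of $h$ and $h^*$ both tend to $\frac12\operatorname{tr}B^{-1}$, and those of $h/h^*$ and $h^*/h$ tend to a common constant $\Lambda>0$.

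Within a block, $(X,Y)$ moves by $O(\varepsilon^{1/2})$. So the block mean of $\delta_k/\varepsilon$ is

$$a\operatorname{tr}B^{-1}\,(\cosh^2X+\cosh^2Y)+o(1). \tag{28}$$

The increment of $(X,Y)$ across the block is $\zeta'(F(X,Y)+o(1))$, where now

$$F(X,Y)=(\cosh^2X\sinh2Y,\ -\cosh^2Y\sinh2X),\qquad \zeta'=\frac{4\varepsilon^2a^2\Lambda J}{\det B}\asymp\varepsilon^{1/2}.$$

We next average over $(X,Y)$. The field $F$ is tangent to the closed curve $\Gamma=\{\cosh X\cosh Y=C\}$ and does not vanish on it, so $\Gamma$ is a periodic orbit. By (20), the sequence stays within $o(1)$ of $\Gamma$. For $k\ge\varepsilon^{-3}$, the number of blocks times $\zeta'$ tends to infinity, and an incomplete last block is negligible. Lemma 3.10 therefore reduces the mean of (28) to a time average on $\Gamma$.

Along $\Gamma$, the function $Z=\cosh^2X$ satisfies

$$\dot Z^2=16C^2Z(Z-1)(C^2-Z),$$

and in each quadrant it moves monotonically between $1$ and $C^2$. Substitute $Z=C^2(1-m\sin^2\theta)$ with $m=1-C^{-2}$. The time element becomes a constant multiple of $d\theta/\sqrt Z$, so the time average of $Z$ is $C^2E(m)/K(m)$. The same calculation applies to $\cosh^2Y$. This proves (27).

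For the last claim, (20), (21) and (24) give $\delta_k\le(4aC^2/b_1+o(1))\varepsilon$ when $n=3$. By Lemma 3.10, some block has $\cosh X=C+o(1)$, and some group in that block has $h=1/b_1+o(1)$. So this upper bound is asymptotically attained. By (18), (20) and (26), $\bar\delta$ has the same leading term. □

On $\Gamma$ we have $\cosh^2X+\cosh^2Y\ge2C$, so $R\ge2aC\operatorname{tr}B^{-1}$. Since $C$ is unbounded as $g_0$ degenerates, the dependence of the constants on the start cannot be removed.

We finish with nonquadratic functions, for which Step 4 is no longer an exact line search.

**Assumption 3** The function $f:\mathbb R^3\to\mathbb R$ is twice continuously differentiable and uniformly convex. Its Hessian is Lipschitz near $x^*$, and $A=\nabla^2f(x^*)$ has eigenvalues $\lambda_1<\lambda_2<\lambda_3$.

**Theorem 3.12** *Suppose that Assumption 3 holds. Let $u$ be a unit vector with nonzero components along all three eigenvectors of $A$. Let $\bar\delta$ be (18) for the starting gradient $u$, and suppose that $\bar\delta<\delta'<1$. Then there is $r>0$ with the following property. If $0<\|x_0-x^*\|<r$ and $\|g_0/\|g_0\|-u\|<r$, then Algorithm 1 never terminates, and*

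$$\frac{\lambda_1}{2\lambda_3}\le\delta_k\le\delta'\qquad\text{for all }k\ge0. \tag{29}$$

*Proof* Put $r_k=\|x_k-x^*\|$, $u_k=d_k/\|d_k\|$, $\hat y_k=Au_k/\|Au_k\|$ and $\hat g_k=g_k/\|g_k\|$. The Armijo point satisfies $f(z)\le f_k$, so $\|z-x^*\|=O(r_k)$. For small $r_k$, Lipschitz continuity of the Hessian gives

$$s_k=-(1+O(r_k))\frac{g_k^Tu_k}{u_k^TAu_k}u_k,\qquad y_k=(A+O(r_k))s_k.$$

Hence

$$g_{k+1}=g_k-\frac{g_k^Tu_k}{u_k^TAu_k}Au_k+O(r_k^2),\qquad \delta_k=\frac{(g_k^Tu_k)^2}{(u_k^TAu_k)(g_k^TA^{-1}g_k)}+O(r_k). \tag{30}$$

Take $u_{-2},u_{-1}$ from the chain of the quadratic run with Hessian $A$ and starting gradient $g_0$. As in Lemma 3.2, both are orthogonal to $g_0$.

Assume (29) for $k<N$, where $N\ge0$. Then $r_k=O\big(r_0(1-\lambda_1/(2\lambda_3))^{k/2}\big)$ for $k\le N$. For $k<N$, the numbers $r_k$, $r_{k+1}$, $\|g_k\|$ and $\|g_{k+1}\|$ are comparable. All constants here and below are independent of $N$.

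For $k<N$, (30) gives $\hat g_{k+1}^Tu_k=O(r_k)$. By (3), $\mu_k$ lies between positive constants, so (1) yields

$$-\frac{d_{k+1}}{\mu_k\|g_{k+1}\|}=\hat g_{k+1}-(\hat y_k^T\hat g_{k+1})\hat y_k+O(r_k).$$

The norm of this vector is bounded below, by the angle argument of Lemma 3.1. Thus $u_{k+1}^TAu_k=O(r_k)$.

These two estimates use step $k$ only. Their counterparts $\hat g_k^Tu_{k-1}=O(r_k)$ and $u_k^TAu_{k-1}=O(r_k)$ come from the preceding step, and hold exactly for $k=0$. With (30) and the last display, they give $\hat g_{k+1}^Tu_{k-1}=O(r_k)$ and $u_{k+1}^Tu_{k-1}=O(r_k)$.

The errors in (7) are therefore summable, and Lemma 3.8 gives

$$\mathcal I(u_{N-2},u_{N-1},u_N)=\mathcal I(u_{-2},u_{-1},u_0)+O(r_0).$$

By (13), the initial value is continuous in $\hat g_0$ near $u$. Lemma 3.8 also places $u_{N-2},u_{N-1},u_N$ within $O(r_0)$ of three members of a chain. The angle between two $A$-conjugate lines is bounded below, so $\hat g_N$ is within $O(r_0)$ of a unit vector orthogonal to the first two of these members.

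Lemmas 3.2 and 3.6, together with (30), now give

$$\lambda_1/\lambda_3-o(1)\le\delta_N\le\bar\delta+o(1)\qquad\text{as }r\to0,$$

uniformly in $N$. For small $r$, this proves (29) for $k=N$. □

## 4 Numerical results

The following examples are direct evaluations of the formulas above, not computer experiments. No proof depends on them.

First take $A=\operatorname{diag}(1,2,3)$ and $g_0=(1,1,1)^T$. The members $u_{-1},\dots,u_3$ of the chain are parallel to

$$P_{-1}=(-1,2,-1),\quad P_0=(1,1,1),\quad P_1=(4,1,-2),\quad P_2=(-4,5,-1),\quad P_3=(17,20,44).$$

Table 1 lists the factors of (10) and the normalization $N_k=\|P_{k-1}\|^2\|P_k\|^4\|P_{k+1}\|^2$. The common value agrees with (13), where $\nu_i=2$, $\gamma_1^2=2/3$ and $\gamma_2^2=1/3$.

**Table 1 The conserved quantity in exact arithmetic**

| $k$ | $\Vert AP_k\Vert^2$ | $P_{k-1}^TA^2P_{k+1}$ | $P_{k-1}^TA^\#P_k$ | $P_k^TA^\#P_{k+1}$ | $N_k$ | $\mathcal I$ |
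|---|---|---|---|---|---|---|
| 0 | 14 | 22 | −2 | 23 | 1,134 | 1012/81 |
| 1 | 56 | 7 | 23 | −77 | 55,566 | 1012/81 |
| 2 | 125 | −644 | −77 | −196 | 97,240,500 | 1012/81 |

Next take $A=\operatorname{diag}(1/\kappa,1/2,1)$ with the same $g_0$. Here $t^2=2$, $t'^2=1/5$ and $C^2=81/40$. As $\kappa\to\infty$, we have $\bar\delta\sim16.2/\kappa$, and (27) gives $R\approx8.8$. In the long run, STCG thus needs about $0.26\,\kappa$ iterations for each decimal digit of $f_k-f^*$. The classical conjugate gradient method needs three iterations in total.

## 5 Conclusion

On quadratics with three active eigenvalues, STCG conserves a quantity fixed by the starting gradient. This quantity limits the progress of every later step, and the limit is asymptotically attained. The same law gives the leading term of the long-run rate in any dimension when there are two distinct stiff eigenvalues. It also gives a local lower bound for smooth functions of three variables. On these problems, the descent and conjugacy properties in [1] cannot be strengthened to the speed of the conjugate gradient method.

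The constants deteriorate as the starting gradient degenerates, and Theorem 3.11 fixes the starting gradient, not the starting point. Spectra with three or more distinct stiff eigenvalues, including that of DQDRTIC, are not covered. Whether a conserved or monotone quantity exists for them remains open.
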